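# The Sample Complexity of Identity Testing under Integral Probability Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to test whether an unknown distribution equals a reference distribution or is far from it in an integral probability metric. The results cover every bounded class of test functions and every reference distribution. The previous bounds of this generality use Rademacher complexity and differ quadratically. For alternatives with bounded likelihood ratio, we characterize the sample complexity, up to constant factors in the sample size and the accuracy, by a covering problem whose cost involves only covariances under the reference. The proof shows that the second-moment method gives the correct order for every set of such alternatives. For unrestricted alternatives on a finite domain, we obtain a characterization up to one logarithm of the domain size. Applications include two-sample testing with a known pooled distribution and matrix-valued features.

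## 1 Introduction

Integral probability metrics (IPMs) compare two distributions through the expectations of a chosen class $\mathcal F$ of functions [Mül97]. They include the total variation distance, the Wasserstein-1 distance, the maximum mean discrepancy (MMD) [GBR+12], and the distances defined by neural discriminators. The rate at which an empirical distribution converges in an IPM is governed by the Rademacher complexity of $\mathcal F$.

Many applications call for a test rather than an estimate. To validate a generative model or detect a distribution shift, one has to decide whether the data come from a reference $Q$ or from a distribution at distance more than $\varepsilon$ from it. This is *identity testing*, and it can be much cheaper than learning. In total variation on $k$ points, uniformity can be tested with order $\sqrt k/\varepsilon^2$ samples, whereas learning takes order $k/\varepsilon^2$ [Pan08, VV17].

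Earlier results are of two kinds. Those of the first kind treat a particular metric, such as total variation [VV17], the $\ell_p$ distances [Wag15], unions of intervals [DKN15], or the Wasserstein distance [DNNR11]. Typically, a test is designed for the metric and compared with a lower bound, often from the second-moment method [IS03]. Results of the second kind hold for all classes. Bun, Desai and Ferreira Pinto Jr. [BDF26] proved that if the Rademacher complexity of a Boolean class reaches order $\varepsilon$ at sample size $m$, then the testing complexity lies between roughly $\sqrt m$ and $m$. The same quadratic gap appears in testable learning [GKK23]. These bounds leave open which property of $\mathcal F$ and $Q$ determines the sample complexity.

We answer this question in two settings. Suppose first that the alternatives have bounded likelihood ratio with respect to $Q$. We compare distributions through $\ell_p$ distances between feature means, and we charge such a distance $p$ times the entrywise $\ell_p$ norm of the feature covariance. The sample complexity is $\varepsilon^{-2}$ times the least cost at which these distances control $\mathcal F$ (Theorem 3), with constants independent of the domain. Behind this result is a general principle: the plain second-moment method is tight for *every* set of such alternatives (Theorem 2). In the second setting the alternatives are unrestricted and the domain has $N$ points. Here we give a characterization that is tight up to a factor $O(\log N)$ (Theorem 4).

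**Organization.** Section 2 recalls the known bounds and proves an anti-concentration lemma for multilinear forms. Section 3.1 treats bounded likelihood ratios, and Section 3.2 treats unrestricted alternatives. Section 3.3 and Appendix A apply the results to concrete classes.

## Notation

The reference $Q$ is a probability measure on a measurable space $\mathbb X$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(Q)$. For $2\le\Lambda<\infty$, let $\mathcal P_\Lambda$ be the set of probability measures $P\le\Lambda Q$. We identify such a $P$ with $\theta=dP/dQ-1$, which satisfies
$$\int\theta\,dQ=0,\qquad|\theta|\le\Lambda,\qquad\langle\theta,\theta\rangle\le\Lambda .$$
The set of all probability measures is $\mathcal P_\infty$.

A *feature map* is a bounded measurable map $G:\mathbb X\to\mathbb R^M$ with $M$ finite. We set
$$\bar G=G-\int G\,dQ,\qquad\Sigma_G=\int\bar G\bar G^{\top}dQ,\qquad\Delta_G(P)=\int G\,d(P-Q).$$
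For vectors and matrices, $|\cdot|_p$ is the entrywise $\ell_p$ norm. For a random variable $Y$, we write $\|Y\|_r=(\mathbb E|Y|^r)^{1/r}$. The letters $C,C_1,C_2$ denote absolute constants, and $C$ may change from line to line.

## 2 Preliminaries

**Definition 1 (IPM and maximal generator [Mül97]).** A *generator* is a nonempty, uniformly bounded class $\mathcal F$ of measurable functions. Its IPM is
$$d_{\mathcal F}(P,P')=\sup_{f\in\mathcal F}\Big|\int f\,d(P-P')\Big|.$$
The *maximal generator* of an IPM $d$ consists of all bounded measurable $g$ such that $|\int g\,d(P-P')|\le d(P,P')$ for all $P,P'$.

A maximal generator is convex and is invariant under the addition of constants.

**Definition 2 (Sample complexity).** Let $\mathcal A$ be a set of distributions. Then $n(\mathcal A)$ is the least $n\ge0$ for which some randomized test on $n$ i.i.d. samples rejects with probability at most $1/3$ under $Q$, and with probability at least $2/3$ under every $P\in\mathcal A$. It is infinite if no such test exists. For $\Lambda\in[2,\infty]$ we set
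$$n_\Lambda(\mathcal F,Q,\varepsilon)=n\big(\{P\in\mathcal P_\Lambda:\ d_{\mathcal F}(P,Q)>\varepsilon\}\big).$$

For comparison, we quote the best known general bounds. They are not used in our proofs.

**Theorem 1.** *Let $\mathcal F$ be Boolean, and let $\mathrm{Rad}_m$ be its Rademacher complexity for $m$ samples from $Q$. If $\mathrm{Rad}_m\le\varepsilon/16$, then $n_\infty(\mathcal F,Q,\varepsilon)\le m+O(\varepsilon^{-2})$. If $m\ge C\varepsilon^{-2}$ and $\mathrm{Rad}_m>4\varepsilon$, then $n_\infty(\mathcal F,Q,\varepsilon)=\Omega(\sqrt m)$.*

*Proof.* See [BDF26, Theorems 1.3 and 1.4]. ∎

The second-moment method is based on the *overlap* $\langle\theta,\theta'\rangle$ of two random alternatives.

**Definition 3 (Minimal overlap).** For $\Lambda<\infty$ and nonempty $\mathcal A\subseteq\mathcal P_\Lambda$, let
$$\omega(\mathcal A)=\inf_\mu\ \max_{r=1,2,\dots}\ \frac{\|\langle\theta,\theta'\rangle\|_r}{r}.$$
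Here $\mu$ ranges over finitely supported priors on $\mathcal A$, and $\theta,\theta'$ are independent with law $\mu$.

Thus $\omega(\mathcal A)$ is the smallest subexponential norm that the overlap can have. The following argument is classical [IS03].

**Lemma 1 (Second-moment method).** *If $n=n(\mathcal A)<\infty$, then every such prior satisfies $\mathbb E(1+\langle\theta,\theta'\rangle)^n\ge13/9$. Consequently $\omega(\mathcal A)\ge1/(10n)$.*

*Proof.* Let $L(x)=\mathbb E_\theta\prod_{i\le n}(1+\theta(x_i))$. The existence of a test gives $\int|L-1|\,dQ^n\ge2/3$. Hence
$$\mathbb E(1+\langle\theta,\theta'\rangle)^n=\int L^2\,dQ^n\ge1+\tfrac49 .$$
Suppose that $\|\langle\theta,\theta'\rangle\|_r\le r/(10n)$ for all $r$. Since $\binom nr\le(en/r)^r$, the left side is then at most $1+\sum_{r\ge1}(e/10)^r<13/9$, a contradiction. ∎

A large second moment does not immediately give a test, because it may be caused by rare samples. We overcome this by evaluating a polynomial of degree $p$ on $p$ independent blocks of the sample. The next lemma shows that anti-concentration for linear functionals then suffices.

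**Lemma 2 (Replacement).** *Let $V$ be a finite-dimensional real vector space and $\Delta\in V$. Let $\Xi_1,\dots,\Xi_p$ be independent random lists of vectors in $V$, of fixed finite length. Suppose that for some $K>0$,*
$$\mathbb P\Big(\max_{\xi\in\Xi_j}|w(\xi)|\le\eta\,|w(\Delta)|\Big)\le(K\eta)^{2/3}\tag{1}$$
*for all $j$, all $\eta>0$, and all linear functionals $w$ with $w(\Delta)\ne0$. Let $H$ be a $p$-linear form with $H(\Delta,\dots,\Delta)\ne0$. Then, with probability at least $1-3^{-p}$,*
$$\max_{\xi_1\in\Xi_1,\dots,\xi_p\in\Xi_p}|H(\xi_1,\dots,\xi_p)|>(216K)^{-p}\,|H(\Delta,\dots,\Delta)|.$$

*Proof.* For $j=1,\dots,p$ in turn, set $w_j=H(\xi_1,\dots,\xi_{j-1},\,\cdot\,,\Delta,\dots,\Delta)$, and let $\xi_j$ be the first maximizer of $|w_j|$ in $\Xi_j$. Put $R_j=|w_j(\xi_j)|/|w_j(\Delta)|$.

The functional $w_j$ is independent of $\Xi_j$, and $w_{j+1}(\Delta)=w_j(\xi_j)$. By (1) and induction, each $R_j$ is almost surely well defined and positive. Moreover,
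$$\mathbb E\big[R_j^{-1/3}\mid\Xi_1,\dots,\Xi_{j-1}\big]\le\int_0^\infty\min\{1,K^{2/3}t^{-2}\}\,dt=2K^{1/3}.$$
Markov's inequality gives
$$\mathbb P\Big(\prod_jR_j\le(216K)^{-p}\Big)\le\frac{(2K^{1/3})^p}{(6K^{1/3})^p}=3^{-p}.$$
The product telescopes to $|H(\xi_1,\dots,\xi_p)|/|H(\Delta,\dots,\Delta)|$. ∎

## 3 Identity Testing under IPMs

### 3.1 Bounding the Sample Complexity

Throughout this subsection, $2\le\Lambda<\infty$. We first define the quantity that plays the role of Rademacher complexity for testing.

**Definition 4 (Covering cost).** A *feature system* $\mathcal G=(G_p)_{p\in D}$ is a family of feature maps indexed by a nonempty finite set $D$ of positive even integers. Its distance and its cost are
$$d_{\mathcal G}(P,P')=\max_{p\in D}\Big|\int G_p\,d(P-P')\Big|_p,\qquad\operatorname{cost}(\mathcal G)=\max_{p\in D}\ p\,|\Sigma_{G_p}|_p .$$
The distance $d_{\mathcal G}$ is the IPM generated by the functions $a^{\top}G_p$ with $|a|_{p/(p-1)}\le1$. Let $\mathcal R_{\mathcal G}$ be its maximal generator. The *covering cost* of $\mathcal F$ at scale $\eta$ is
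$$\mathfrak T(\mathcal F,Q,\eta)=\inf\Big\{\operatorname{cost}(\mathcal G):\ \inf_{g\in\mathcal R_{\mathcal G}}\int|f-g|\,dQ\le\eta\ \text{ for all }f\in\mathcal F\Big\}.$$

For $D=\{2\}$, the distance is an MMD, and the cost is twice the Hilbert–Schmidt norm of the covariance. For large $p$, the distance approaches the largest difference of feature means.

Two lemmas connect feature systems with tests and with overlaps.

**Lemma 3 (Tests from multilinear forms).** *Let $D$ be a nonempty finite set of positive integers, and let $\delta>0$. For $p\in D$, let $G_p$ be a feature map and $H_p$ a $p$-linear form on its target space. Set*
$$v_p=\Big(\mathbb E\,H_p\big(\bar G_p(X_1),\dots,\bar G_p(X_p)\big)^2\Big)^{1/p},\qquad X_1,\dots,X_p\ \text{i.i.d. with law }Q .$$
*Suppose that for every $P\in\mathcal A\subseteq\mathcal P_\Lambda$ there is $p\in D$ with $|H_p(\Delta,\dots,\Delta)|\ge\delta^p$, where $\Delta=\Delta_{G_p}(P)$. Then*
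$$n(\mathcal A)\le C\Lambda\,\delta^{-2}\max_{p\in D}\,p\,v_p .$$

*Proof.* Discard each $p$ for which no $P\in\mathcal A$ satisfies the inequality. For a remaining $p$ and a corresponding $P$, multilinearity and the Cauchy–Schwarz inequality give
$$\delta^p\le\Big|\mathbb E\Big[H_p\big(\bar G_p(X_1),\dots,\bar G_p(X_p)\big)\prod_j\theta(X_j)\Big]\Big|\le(\Lambda v_p)^{p/2}.$$
Set $\kappa=648\sqrt\Lambda$ and $m=m_p=\lceil8\kappa^2v_p/\delta^2\rceil$. The last display shows that $m\le9\kappa^2v_p/\delta^2$.

*The test.* Split the first $pm$ observations into $p$ blocks of size $m$. Let
$$\xi_j=\frac1m\sum_{X\text{ in block }j}\bar G_p(X)+\frac{W_j}{\sqrt m},$$
where the test draws $W_1,\dots,W_p\sim\mathcal N(0,\Sigma_{G_p})$ independently. Reject if $|H_p(\xi_1,\dots,\xi_p)|>(\delta/\kappa)^p$ for some $p$. The same observations serve all $p$, so the test uses $\max_p p\,m_p$ of them.

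*Under $Q$.* The $\xi_j$ are independent and centered, with covariance $2\Sigma_{G_p}/m$. The second moment of a multilinear form in such vectors depends only on their covariances. Hence $\mathbb EH_p(\xi_1,\dots,\xi_p)^2=(2v_p/m)^p$. By Chebyshev's inequality, order $p$ causes a rejection with probability at most $4^{-p}$. These probabilities sum to at most $1/3$.

*Under $P\in\mathcal A$.* Take the order $p$ given by the hypothesis. We verify (1) for the one-element lists $\Xi_j=(\xi_j)$. Let $a=w(\Delta)\ne0$ and $s^2=w^{\top}\Sigma_{G_p}w/m$. Then $s>0$, since $P\ll Q$.

The variable $w(\xi_j)$ has mean $a$. Its variance is at most $(\Lambda+1)s^2$, because $P\le\Lambda Q$. It also contains an independent $\mathcal N(0,s^2)$ summand. For $\eta\le1/2$, Chebyshev's inequality and the bound on the Gaussian density therefore give
$$\mathbb P\big(|w(\xi_j)|\le\eta|a|\big)\le\min\Big\{\frac{4(\Lambda+1)s^2}{a^2},\ \frac{\eta|a|}{s}\Big\}\le\big(4(\Lambda+1)\eta^2\big)^{1/3}.$$
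The last step uses $\min\{x,y\}\le x^{1/3}y^{2/3}$. Thus (1) holds with $K=3\sqrt\Lambda$, the case $\eta>1/2$ being trivial. Since $\kappa=216K$, Lemma 2 shows that the test rejects with probability at least $2/3$. ∎

For a feature system, take $H_p(\xi_1,\dots,\xi_p)=\sum_i\prod_j\xi_{j,i}$. Since $p$ is even, we have $H_p(\Delta,\dots,\Delta)=|\Delta|_p^p$ and $v_p=|\Sigma_{G_p}|_p$. Lemma 3 becomes
$$n\big(\{P\in\mathcal P_\Lambda:\ d_{\mathcal G}(P,Q)\ge\delta\}\big)\le C\Lambda\operatorname{cost}(\mathcal G)/\delta^2.\tag{2}$$

**Lemma 4 (Features from overlaps).** *Let $\mathcal A\subseteq\mathcal P_\Lambda$ be nonempty, with $\omega=\omega(\mathcal A)>0$. There is a feature system $\mathcal G$ with $\operatorname{cost}(\mathcal G)\le8/\omega$ and $d_{\mathcal G}(P,Q)>1$ for all $P\in\mathcal A$.*

*Proof.* Let $D$ be the set of positive even integers $p\le2\Lambda/\omega$, and set $b_p=2/(\omega p)$. Define
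$$\Phi(\theta)=\big(b_p^{p/2}\,\theta^{\otimes p}\big)_{p\in D}\in\bigoplus_{p\in D}L^2(Q^p).$$
For a finitely supported prior $\mu$, the mean $z_\mu=\mathbb E\Phi(\theta)$ satisfies
$$\|z_\mu\|^2=\sum_{p\in D}b_p^p\ \mathbb E\langle\theta,\theta'\rangle^p.\tag{3}$$

By Definition 3, some $r$ satisfies $\|\langle\theta,\theta'\rangle\|_r\ge\omega r$. Overlaps are bounded by $\Lambda$, so $r\le\Lambda/\omega$. The even number $p\in\{r,r+1\}$ thus belongs to $D$, and $\|\langle\theta,\theta'\rangle\|_p\ge\omega p/2$. All terms of (3) are nonnegative, and so $\|z_\mu\|\ge1$.

Let $z$ be the point of least norm in the closed convex hull of $\Phi(\mathcal A)$. Then $\langle z,\Phi(\theta)\rangle\ge\|z\|^2\ge1$ for all $\theta\in\mathcal A$. The set $\Phi(\mathcal A)$ is bounded. Hence a prior $\mu=\sum_i\mu_i\delta_{\theta_i}$ with $z_\mu$ close enough to $z$ satisfies
$$\sum_{p\in D}b_p^p\sum_i\mu_i\langle\theta_i,\theta\rangle^p\ge\frac{\mathcal E}{2}\quad\text{for all }\theta\in\mathcal A,\qquad\text{where }\mathcal E=\|z_\mu\|^2\ge1.\tag{4}$$

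Let $G_p$ have the coordinates $2b_p(\mu_i/\mathcal E)^{1/p}\theta_i$. Then (4) reads
$$\sum_{p\in D}2^{-p}\,|\Delta_{G_p}(P)|_p^p\ge\frac12 .$$
Since $\sum_{p\in D}2^{-p}\le1/3$, it follows that $d_{\mathcal G}(P,Q)>1$. Finally, (3) gives
$$|\Sigma_{G_p}|_p^p=(2b_p)^{2p}\,\mathcal E^{-2}\sum_{i,k}\mu_i\mu_k\langle\theta_i,\theta_k\rangle^p\le(4b_p)^p\,\mathcal E^{-1}\le(4b_p)^p .$$
Therefore $p\,|\Sigma_{G_p}|_p\le4pb_p=8/\omega$. ∎

**Theorem 2 (Tightness of the second-moment method).** *Every nonempty $\mathcal A\subseteq\mathcal P_\Lambda$ satisfies*
$$\frac{1}{10\,\omega(\mathcal A)}\le n(\mathcal A)\le\frac{C\Lambda}{\omega(\mathcal A)}.$$

*Proof.* The lower bound is Lemma 1. The upper bound is trivial if $\omega(\mathcal A)=0$. Otherwise it follows from Lemma 4 and (2) with $\delta=1$. ∎

The factor $\Lambda$ is necessary. On $\{0,1\}$, take $Q(1)=q<1/\Lambda$ and the single alternative with $P(1)=\Lambda q$. Then $\omega\ge(\Lambda-1)^2q$, while subadditivity of total variation gives $n\ge1/(3(\Lambda-1)q)\ge(\Lambda-1)/(3\omega)$.

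For an IPM, duality turns the condition on the alternatives into a condition on the generator.

**Theorem 3 (Sample complexity under an IPM).** *For every generator $\mathcal F$, every reference $Q$, and every $\varepsilon>0$,*
$$\frac{\mathfrak T(\mathcal F,Q,\varepsilon)}{80\,\varepsilon^2}\ \le\ n_\Lambda(\mathcal F,Q,\varepsilon)\ \le\ C\Lambda\,\frac{\mathfrak T\big(\mathcal F,Q,\varepsilon/(2\Lambda)\big)}{\varepsilon^2}.$$

*Proof.* For the upper bound, let $\mathcal G$ satisfy the covering condition at scale $\varepsilon/(2\Lambda)$. For $P\in\mathcal P_\Lambda$, $f\in\mathcal F$ and $g\in\mathcal R_{\mathcal G}$, we have
$$\Big|\int f\,d(P-Q)\Big|\le d_{\mathcal G}(P,Q)+\Lambda\int|f-g|\,dQ .$$
Hence $d_{\mathcal F}(P,Q)\le d_{\mathcal G}(P,Q)+\varepsilon/2$. Apply (2) with $\delta=\varepsilon/2$, and take the infimum over $\mathcal G$.

For the lower bound, it suffices to treat $\Lambda=2$ and to assume that $n=n_2(\mathcal F,Q,\varepsilon)$ is finite. Let $\mathcal A=\{P\in\mathcal P_2:d_{\mathcal F}(P,Q)>\varepsilon\}$. Lemmas 1 and 4 provide a system $\mathcal G$ of cost at most $80n$ with $d_{\mathcal G}(\cdot,Q)>1$ on $\mathcal A$. If $\mathcal A$ is empty, the zero system has these properties.

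Let $|\theta|\le1$ and $\int\theta\,dQ=0$, and write $\rho(\theta)=d_{\mathcal G}((1+\theta)Q,Q)$. The function $\theta/\max\{1,\rho(\theta)\}$ defines an element of $\mathcal P_2$ at $d_{\mathcal G}$-distance at most $1$ from $Q$. This element is not in $\mathcal A$. Therefore
$$\langle f,\theta\rangle\le\varepsilon\max\{1,\rho(\theta)\}\le\varepsilon+\varepsilon\rho(\theta)\qquad\text{for all }f\in\mathcal F.\tag{5}$$

The set $\mathcal R_{\varepsilon\mathcal G}$ is convex. Its support function at $\theta$ equals $\varepsilon\rho(\theta)$ if $\int\theta\,dQ=0$. Otherwise it is infinite, because the set contains all constants. The Hahn–Banach formula for the distance to a convex set in $L^1(Q)$ and (5) give
$$\inf_{g\in\mathcal R_{\varepsilon\mathcal G}}\int|f-g|\,dQ=\sup_{|\theta|\le1,\ \int\theta\,dQ=0}\big(\langle f,\theta\rangle-\varepsilon\rho(\theta)\big)\le\varepsilon .$$
Thus $\mathfrak T(\mathcal F,Q,\varepsilon)\le\operatorname{cost}(\varepsilon\mathcal G)\le80\varepsilon^2n$. ∎

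In two-sample testing, the likelihood ratios with respect to the pooled distribution are always bounded. This gives a result with no restriction on the alternatives.

**Corollary 1 (Two-sample testing).** *Suppose that we observe $n$ samples from each of $P$ and $P'$, and that $Q=(P+P')/2$ is known. The least $n$ needed to test $P=P'$ against $d_{\mathcal F}(P,P')>2\varepsilon$ satisfies*
$$\frac{\mathfrak T(\mathcal F,Q,\varepsilon)}{160\,\varepsilon^2}\le n\le C\,\frac{\mathfrak T(\mathcal F,Q,\varepsilon/4)}{\varepsilon^2}.$$

*Proof.* The possible pairs are $P=(1+\theta)Q$ and $P'=(1-\theta)Q$ with $P\in\mathcal P_2$, and $d_{\mathcal F}(P,P')=2d_{\mathcal F}(P,Q)$. Theorem 3 applied to the first sample gives the upper bound. With both samples, the second moment in Lemma 1 is $\mathbb E(1+\langle\theta,\theta'\rangle)^{2n}$. The proof of the lower bound therefore applies with $2n$ in place of $n$. ∎

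**Remark.** Minimizing a Hilbert norm over priors and reading off a test from the minimizer is the method of Ingster and Suslina [IS03]. They carry it out for product priors in Gaussian sequence models, where the statistic is a sum of independent terms. U-statistics for $\ell_p$ norms were analyzed in [HXWP21] under assumptions on the dependence between the features. Moments of the overlap also underlie low-degree and statistical-query lower bounds [BBH+21]. In a Gaussian setting, Shamov [Sha16] proved a qualitative converse: if a random shift preserves absolute continuity, then its overlap has finite moments after an equivalent change of prior. Polyanskiy and Wu [PW19] proved tightness of a $\chi^2$ method for estimating linear functionals. The ingredient added here is the power analysis in Lemmas 2 and 3. It allows arbitrary dependence between the features, and its loss in sample size is constant at every degree.

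Theorem 3 resembles Talagrand's description of Gaussian width through convex hulls [Tal87]: the complexity of a class is the cost of placing it inside a convex set that is controlled for an elementary reason. Theorem 2 shows that the sample complexity depends on the alternatives only through their inner products, up to a factor $O(\Lambda)$. For example, replacing every $P$ by $(1-\lambda)Q+\lambda P$ multiplies it by $\lambda^{-2}$, up to that factor.

### 3.2 Unrestricted Alternatives

For $\Lambda=\infty$, approximation in $L^1(Q)$ cannot determine the answer. Let $Q$ be uniform on a very large finite set, and let $\mathcal F$ consist of the indicators of sets with at most $s$ points. Every $f\in\mathcal F$ is close to zero in $L^1(Q)$. Nevertheless, by the birthday bound, detecting the uniform distribution on a random $s$-set takes $\Omega(\sqrt s)$ samples. Pointwise bounds must therefore enter.

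Let $|\mathbb X|=N<\infty$. For a symmetric kernel $h:\mathbb X^p\to\mathbb R$ and $0\le j\le p$, set
$$\sigma_j(h)=\max_{x_1,\dots,x_j}\Big(\int h(x_1,\dots,x_j,y)^2\,dQ^{p-j}(y)\Big)^{1/2}.$$
Such mixed norms, and the iteration of Rosenthal's inequality used below, are standard in the theory of U-statistics [GLZ00].

**Definition 5 (Kernel cost).** Let $\mathfrak U(\mathcal F,Q,\varepsilon)$ be the infimum of all $t\ge0$ for which there are symmetric kernels $h_p:\mathbb X^p\to\mathbb R$, $1\le p\le t$, such that

1. $\sigma_j(h_p)\le(t/p)^{(p+j)/2}$ for $0\le j\le p$;
2. whenever $d_{\mathcal F}(P,Q)>\varepsilon$, some $p$ satisfies $\big|\int h_p\,d(P-Q)^{\otimes p}\big|\ge1$.

In the example above, for $\varepsilon\le1$, the collision kernel $h_2(x,y)=s\varepsilon^{-2}\mathbf 1\{x=y\}$ gives $\mathfrak U\le2\max\{s/(\varepsilon^2\sqrt N),\ \sqrt s/\varepsilon\}$.

**Theorem 4 (Unrestricted alternatives).** *For every generator $\mathcal F$ and reference $Q$ on $N$ points, and every $\varepsilon>0$,*
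$$\frac{\mathfrak U(\mathcal F,Q,\varepsilon)}{1100}\le n_\infty(\mathcal F,Q,\varepsilon)\le C\log(2N)\,\mathfrak U(\mathcal F,Q,\varepsilon).$$

*Proof.* *Lower bound.* Let $\psi:\mathbb X^n\to[0,1]$ be the rejection probability of a valid test. By averaging over permutations, we may assume that $\psi$ is symmetric. Its Hoeffding kernels [Hoe48] are
$$\psi_p(x_1,\dots,x_p)=\int\psi\ d\big[(\delta_{x_1}-Q)\otimes\dots\otimes(\delta_{x_p}-Q)\otimes Q^{n-p}\big].$$
If $d_{\mathcal F}(P,Q)>\varepsilon$, expanding $P^n=(Q+(P-Q))^{\otimes n}$ gives
$$\frac13\le\int\psi\,d(P^n-Q^n)=\sum_{p=1}^n\binom np\int\psi_p\,d(P-Q)^{\otimes p}.$$
Hence the kernels $h_p=3\cdot2^p\binom np\psi_p$ satisfy condition 2. We set $h_p=0$ for $p>n$.

Fix $x_1,\dots,x_j$. Then $\psi_p(x_1,\dots,x_j,\cdot)$ is the Hoeffding kernel of order $p-j$ of a symmetric function of $n-j$ variables that is bounded by $2^j$. Orthogonality of the Hoeffding decomposition gives $\binom{n-j}{p-j}\sigma_j(\psi_p)^2\le4^j$. Since $\binom{n-j}{p-j}\ge(n/p)^{p-j}$ and $\binom np\le(en/p)^p$,
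$$\sigma_j(h_p)\le(12e)^p(n/p)^{(p+j)/2}\le(1100\,n/p)^{(p+j)/2}.$$
This is condition 1 with $t=1100n$.

*Upper bound.* Let $(h_p)_{p\le t}$ satisfy both conditions. Set $q=2+\log N$ and $m=m_p=\lceil C_2qt/p\rceil$, where $C_2\ge1$ is chosen below. Split the first $pm\le2C_2qt$ observations into $p$ blocks, with empirical measures $\hat P_1,\dots,\hat P_p$. Define
$$\Xi_j=\Big(\hat P_j-Q\pm\frac{\delta_z}{m}\Big)_{z\in\mathbb X},\qquad Z_p=\max_{\xi_1\in\Xi_1,\dots,\xi_p\in\Xi_p}\Big|\int h_p\,d\xi_1\cdots d\xi_p\Big|.$$
The test rejects if $Z_p>2160^{-p}$ for some $p$.

Suppose that the sample comes from an alternative $P$, and let $\Delta=P-Q$. We verify (1) with $K=10$, for which we may assume $\eta\le1/2$. For a function $w$ with $a=\int w\,d\Delta\ne0$,
$$\max_{\xi\in\Xi_j}\Big|\int w\,d\xi\Big|=\Big|\int w\,d(\hat P_j-Q)\Big|+\frac{\max|w|}{m}.$$
The event in (1) is empty unless $\max|w|\le m\eta|a|$, so assume this inequality. Let $s^2=\operatorname{Var}_P(w)/m$. Chebyshev's inequality bounds the probability in (1) by $4s^2/a^2$.

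If $s>0$, the Berry–Esseen theorem shows that the distribution function of $\int w\,d(\hat P_j-Q)$ is uniformly within $2\max|w|/(ms)\le2\eta|a|/s$ of that of $\mathcal N(a,s^2)$. The probability in (1) is therefore also at most $5\eta|a|/s$. Combining the two bounds as in Lemma 3 gives $(10\eta)^{2/3}$. By Lemma 2 and condition 2, the test rejects with probability at least $2/3$.

Now suppose that the sample comes from $Q$. For independent centered random vectors $Y_i$ in a Hilbert space and $q\ge2$, [Pin94, Theorem 4.1] gives
$$\Big\|\sum_iY_i\Big\|_q\le C\Big(\sqrt q\,\Big(\sum_i\mathbb E|Y_i|^2\Big)^{1/2}+q\,\big\|\max_i|Y_i|\big\|_q\Big).$$
Fix the point $z$ and the sign in each block, so that $\xi_1,\dots,\xi_p$ are independent. For every Hilbert-space-valued function $w$ on $\mathbb X$, we obtain
$$\Big\|\int w\,d\xi_j\Big\|_q\le C_1\Big(\sqrt{\frac qm}\,\Big(\int|w|^2dQ\Big)^{1/2}+\frac qm\Big(\sum_x|w(x)|^q\Big)^{1/q}\Big).\tag{6}$$
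We claim that every Hilbert-space-valued function $u$ on $\mathbb X^r$, with $r\le p$, satisfies
$$\Big\|\int u\,d\xi_1\cdots d\xi_r\Big\|_q\le(eC_1)^r\sum_{S\subseteq\{1,\dots,r\}}\Big(\frac qm\Big)^{\frac{r+|S|}2}\max_{x_S}\Big(\int|u(x_S,y)|^2\,dQ^{r-|S|}(y)\Big)^{1/2}.\tag{7}$$

The case $r=0$ is trivial. For the inductive step, condition on $\xi_1,\dots,\xi_{r-1}$ and apply (6) to $w(x)=\int u(\cdot,x)\,d\xi_1\cdots d\xi_{r-1}$. Then take the $L^q$ norm over the conditioned variables. In the first term, regard $w$ as an integral of order $r-1$ with values in the Hilbert space of square-integrable functions of $x$. The induction hypothesis yields the summands with $r\notin S$. In the second term, Fubini's theorem gives
$$\Big\|\Big(\sum_x|w(x)|^q\Big)^{1/q}\Big\|_q\le N^{1/q}\max_x\|w(x)\|_q\le e\max_x\|w(x)\|_q ,$$
and the induction hypothesis yields the summands with $r\in S$. This proves (7).

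There are $(2N)^p$ choices of points and signs, and $(2N)^{p/q}\le e^p$. By (7) and condition 1,
$$\mathbb EZ_p\le\|Z_p\|_q\le(2e^2C_1)^p\max_j\Big(\frac qm\Big)^{\frac{p+j}2}\sigma_j(h_p)\le\Big(\frac{2e^2C_1}{\sqrt{C_2}}\Big)^p .$$
Choose $C_2$ so that the right side is at most $8640^{-p}$. Markov's inequality then bounds the probability of rejection by $\sum_{p\ge1}4^{-p}=1/3$. ∎

### 3.3 Mapping Generators to Sample Sizes

To bound the sample complexity from above, it suffices to exhibit features or multilinear forms that control the generator. No concentration analysis under the alternatives is required. For example, let $G$ be any feature map and let $p$ be even. Then (2) bounds the sample complexity of the class $\{a^{\top}G:|a|_{p/(p-1)}\le1\}$ by $C\Lambda p|\Sigma_G|_p/\varepsilon^2$, however strongly the features are correlated.

Our next example concerns a feature map $B:\mathbb X\to\mathbb R^{d_1\times d_2}$, where $d_1\le d_2$, and the bilinear class
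$$\mathcal F_B=\{x\mapsto u^{\top}B(x)v:\ |u|_2\le1,\ |v|_2\le1\}.$$
Its IPM is the operator norm of the difference of the means of $B$.

**Theorem 5 (Matrix-valued features).** *Let $E=\int\bar B\otimes\bar B\,dQ$, where $\otimes$ is the Kronecker product. For $\Lambda<\infty$,*
$$n_\Lambda(\mathcal F_B,Q,\varepsilon)\le C\Lambda\log(2d_1)\,\|E\|_{\rm op}/\varepsilon^2 .$$

*Proof.* Let $p=2\lceil\log(2d_1)\rceil$ and $H(\xi_1,\dots,\xi_p)=\operatorname{tr}(\xi_1\xi_2^{\top}\cdots\xi_{p-1}\xi_p^{\top})$. Then $H(\Delta,\dots,\Delta)\ge\|\Delta\|_{\rm op}^p$. The identity $(\operatorname{tr}A)^2=\operatorname{tr}(A\otimes A)$ and independence give
$$v_p^p=\operatorname{tr}\big((EE^{\top})^{p/2}\big)\le d_1^2\,\|E\|_{\rm op}^p .$$
Thus $v_p\le e\|E\|_{\rm op}$, and Lemma 3 applies with $\delta=\varepsilon$. ∎

Let $\alpha=\|\int\bar B\bar B^{\top}dQ\|_{\rm op}$ and $\beta=\|\int\bar B^{\top}\bar B\,dQ\|_{\rm op}$. The matrix $E$ represents the map $Y\mapsto\int\bar BY\bar B^{\top}dQ$. This map has norm $\alpha$ with respect to the operator norm and $\beta$ with respect to the trace norm. Interpolation gives $\|E\|_{\rm op}\le\sqrt{\alpha\beta}$. The geometric mean of the two variance parameters thus suffices for testing, whereas the matrix Bernstein bound for the empirical mean involves their maximum.

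| Generator | Reference | Orders $p$ used | Sample size |
|---|---|---|---|
| All Boolean functions on $k$ points | uniform | $2$ | $O(\sqrt k/\varepsilon^2)$ |
| $M\ge2$ functions bounded by $1$ | any | $\asymp\log M$ | $O(\log M/\varepsilon^2)$ |
| $a^{\top}G$ with $\lvert a\rvert_{p/(p-1)}\le1$ | any | $p$ (even) | $O(p\,\lvert\Sigma_G\rvert_p/\varepsilon^2)$ |
| Bilinear class $\mathcal F_B$ | any | $\asymp\log(2d_1)$ | $O(\sqrt{\alpha\beta}\,\log(2d_1)/\varepsilon^2)$ |
| Decision trees with $s$ leaves on $\{\pm1\}^d$ | uniform | $\asymp s\log d$ | $\Theta(s\log d/\varepsilon^2)$ |

*Table 1: Sample sizes for fixed $\Lambda<\infty$. The first two rows recover known bounds. They are derived in Appendix A, together with the last row and its range of parameters.*

## 4 Conclusion and Outlook

For alternatives with bounded likelihood ratio, the sample complexity of identity testing under an IPM is determined by the cheapest feature system whose maximal generator covers the class. The same quantity governs two-sample testing with a known pooled distribution. In these problems an optimal lower bound can always be obtained from an untruncated second moment, and an optimal test can be built from a prior that nearly minimizes the overlap moments. For unrestricted alternatives on a finite domain, the quadratic gap of Theorem 1 is replaced by a factor $O(\log N)$.

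Our results have three limitations. We do not know whether the logarithm in Theorem 4 can be removed, and that theorem gives no information about singular alternatives on infinite domains. We do not treat two-sample testing with an unknown pooled distribution. Finally, the results concern sample size only, and we make no claim that an optimal feature system can be found efficiently.

## A More Generators

For the first row of Table 1, let $Q$ be uniform on $k$ points and take $G_2(x)=\sqrt k\,(\mathbf 1\{x=i\})_{i\le k}$. By the Cauchy–Schwarz inequality, $d_{\mathcal G}$ dominates total variation. The covariance is a projection of rank $k-1$, so the cost is $2\sqrt{k-1}$.

For the second row, let the coordinates of $G_p$ be the $M$ functions, with $p=2\lceil\log(2M)\rceil$. Then $|\Sigma_{G_p}|_p\le M^{2/p}\le e$, so the cost is $O(\log M)$.

Decision trees are a motivating example in [BDF26]. For trees of polynomial size, testing needs as many samples as uniform convergence.

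**Theorem 6 (Decision trees).** *Fix an integer $k\ge1$. Let $Q$ be uniform on $\{\pm1\}^d$, and let $\mathcal F$ be the class of $\{0,1\}$-valued decision trees with at most $s$ leaves, where $4^k\le s\le d^k$. For all sufficiently large $d$, all $0<\varepsilon\le1/3$, and all $\Lambda\in[2,\infty]$,*
$$\frac{s\log d}{36\cdot4^k\,\varepsilon^2}\le n_\Lambda(\mathcal F,Q,\varepsilon)\le\frac{Cs\log d}{\varepsilon^2}.$$

*Proof.* We have $\log|\mathcal F|\le Cs\log d$. Hoeffding's inequality and a union bound give the upper bound for all $\Lambda$.

For the lower bound, let $J=2^b$ be the largest power of two not exceeding $s/4^k$. For large $d$ we have $b\le d/2$. The first $b$ coordinates divide the cube into $J$ cells. Independently for each cell, choose a uniformly random set of $2k$ of the last $\lfloor d/2\rfloor$ coordinates. Let $\chi(x)$ be the product of the coordinates chosen for the cell of $x$, and set $\theta=3\varepsilon\chi$.

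This defines a random element $P$ of $\mathcal P_2$. The function $f=(1+\chi)/2$ is a tree with $J4^k\le s$ leaves, and $\langle f,\theta\rangle=3\varepsilon/2$. Hence $d_{\mathcal F}(P,Q)>\varepsilon$.

Let $L=\binom{\lfloor d/2\rfloor}{2k}$. The overlap of two independent draws is $9\varepsilon^2/J$ times a binomial variable with parameters $J$ and $1/L$. If $n\le J\log d/(18\varepsilon^2)$, then
$$\mathbb E(1+\langle\theta,\theta'\rangle)^n\le\Big(1+\frac{e^{9n\varepsilon^2/J}}{L}\Big)^J\le\exp\big(d^{\,k+1/2}/L\big).$$
Since $L$ has order $d^{2k}$, the right side tends to $1$ as $d\to\infty$. For large $d$, Lemma 1 therefore excludes a test with $n$ samples. The claim follows from $J>s/(2\cdot4^k)$. ∎
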